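# Drift and Freezing of Representations under Stochastic Gradient Descent in a Two-Layer ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural representations can keep changing while behavior stays the same, and in the piriform cortex this drift is slower for a familiar odor. Pashakhanloo and Koulakov obtained both effects from the sampling noise of Stochastic Gradient Descent (SGD) in a linear autoencoder, and expected them to persist in nonlinear networks. We prove that they persist when the hidden layer is rectified, and that both change in kind. With $n$ inputs, $2n$ hidden neurons and learning rate $\eta$, the code performs a rotational Brownian motion whose rate is of order $\eta^3$ for exact targets but $\eta^{5/2}$ for noisy targets. The fractional exponent comes from rare inputs that fall between two almost coincident ReLU kinks. With noisy targets, a stimulus shown with probability $\alpha$ undergoes a transition at $\alpha\asymp\eta^{3/4}$. In the critical window we derive the limiting diffusion and its potential in closed form. The ground states encode the stimulus by equal activity in an assembly of order $\sqrt n$ neurons. Above the window, including every small fixed $\alpha$, such an assembly outlives every power of $1/\eta$, while the codes of orthogonal stimuli are completely remapped in polynomial time. The limits are derived from the discrete SGD iterates.

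## 1. Introduction

In several brain areas, the neurons that respond to a stimulus are replaced over days and weeks although performance does not change (Ziv et al., 2013; Schoonover et al., 2021). In the piriform cortex this representational drift depends on experience: daily exposure to an odor slows the drift of its representation (Schoonover et al., 2021).

Many models attribute drift to noisy exploration of a set of equally good solutions (Qin et al., 2023; Ratzon et al., 2024). Pashakhanloo & Koulakov (2023) showed that the sampling noise of online SGD suffices. For a linear autoencoder with weight decay, they used a diffusion approximation to derive a rotational random walk with rate proportional to $\eta^3$, slower by a constant factor for a frequent stimulus. They closed with the expectation that both findings extend to nonlinear networks. Drift has since been seen in simulations of ReLU versions of the model (Pashakhanloo, 2025; Pashakhanloo & Zavatone-Veth, 2026), but we know of no theorem on its rate or on the effect of a frequent stimulus. The linear theory does not transfer: it rests on the freedom to rotate the hidden layer, which a pointwise nonlinearity removes.

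Here we answer both questions for the smallest ReLU network that can learn the task, keeping their loss and stimulus distribution and allowing noise in the targets. Drift exists, and any target noise changes its exponent from $3$ to $5/2$ (Theorem 3.1). A frequent stimulus creates a potential whose minima are sparse neural assemblies (Proposition 4.1 and Theorem 4.2). As a result, the constant-factor advantage of the frequent stimulus becomes a superpolynomial separation of time scales (Theorem 4.4).

## 2. Model and Theory

We define the network (Section 2.1), find its minimizers (Section 2.2), introduce coordinates around them (Section 2.3), and identify the source of the drift (Section 2.4). Throughout, $n\ge2$, $\gamma\in(0,\frac12)$ and $\sigma\ge0$ are fixed, and $\eta\to0$. Constants $c,C$ may depend on $n,\gamma,\sigma$. We write $\Lambda=\log(1/\eta)$, and $O(\eta^\infty)$ for a quantity smaller than every power of $\eta$.

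### 2.1. Neural network model

The network has $2n$ hidden neurons with input and output weights $u_j,w_j\in\mathbb R^n$. Its output and sample loss are

$$f_\theta(x)=\sum_{j=1}^{2n}w_j\,(u_j\cdot x)_+,\qquad \ell=\tfrac12|y-f_\theta(x)|^2+\tfrac\gamma2|\theta|^2. \tag{1}$$

Fix a unit vector $a$, the frequent stimulus. Samples are independent, with

$$x\sim\alpha\,\delta_a+(1-\alpha)\,\mathcal N(0,I_n),\qquad y=x+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_n), \tag{2}$$

and $\xi$ independent of $x$. For $\sigma=0$ these are the data of Pashakhanloo & Koulakov (2023). We call the Gaussian inputs *background* samples.

SGD performs $\theta_{k+1}=\theta_k-\eta g_k$. With residual $r=y-f_\theta(x)$ and gates $\chi_j=\mathbf 1\{u_j\cdot x>0\}$, the sample gradient is

$$g_{u_j}=\gamma u_j-\chi_j(w_j\cdot r)\,x,\qquad g_{w_j}=\gamma w_j-\chi_j(u_j\cdot x)\,r. \tag{3}$$

### 2.2. The manifold of solutions

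Let $L$ be the expected loss on background samples, and put $\omega=1-2\gamma$.

**Proposition 2.1** (Manifold). *Up to relabeling the neurons by pairs $(i,s)\in\{1,\dots,n\}\times\{\pm1\}$, the global minimizers of $L$ are the networks in which both weight vectors of neuron $(i,s)$ equal $s\sqrt\omega\,Qe_i$, for some $Q\in SO(n)$. All of them compute $f_\theta(x)=\omega x$.*

The proof is in Appendix A. On this manifold, neuron $(i,s)$ responds to $x$ with activity $\sqrt\omega\,(s\,(Q^Tx)_i)_+$. We therefore call $Q^Tx$ the *code* of $x$. The code of the frequent stimulus is $b=Q^Ta$.

### 2.3. Coordinates near the manifold

Multiply both weight vectors of neuron $(i,s)$ by $s$, and store them as the $i$-th columns $u_{is},w_{is}$ of four matrices, $\theta=(U_+,U_-,W_+,W_-)$. Eq. 3 is unchanged, with gates $\chi_{is}=\mathbf 1\{s\,u_{is}\cdot x>0\}$. The manifold is $\mathcal M=\{Q\theta_*\}$, where $\theta_*=\sqrt\omega(I,I,I,I)$ and matrices multiply each block from the left.

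Let $M(\theta)$ be the sum of the four blocks. The normal space at $\theta_*$ is $N=\{\rho:M(\rho)\text{ is symmetric}\}$. Every $\theta$ near $\mathcal M$ has the form

$$\theta=Q(\theta_*+\rho),\qquad \rho\in N, \tag{4}$$

where $Q$ is the orthogonal polar factor of $M(\theta)$ and $|\rho|=\operatorname{dist}(\theta,\mathcal M)$. We start SGD on $\mathcal M$ and write $Q_k,\rho_k,b_k$ for the coordinates and the code at step $k$.

On skew-symmetric matrices we use $\langle A,B\rangle=\frac12\operatorname{tr}A^TB$. We put $x\wedge y=xy^T-yx^T$, so that $\langle x\wedge y,A\rangle=x\cdot Ay$. The tangential part of a vector $g$ at $\theta_*$ is $\tau(g)\theta_*$, where

$$\tau(g)=\frac{M(g)-M(g)^T}{8\sqrt\omega},\qquad 8\omega\langle\tau(g),A\rangle=\langle g,A\theta_*\rangle. \tag{5}$$

For functions on $SO(n)$, let $\partial_A\varphi(Q)=\frac{d}{dt}\varphi(Qe^{tA})|_{t=0}=\langle\nabla\varphi,A\rangle$ and $\Delta_{SO}=\sum_{i<j}\partial_{e_i\wedge e_j}^2$.

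### 2.4. Learning dynamics near the manifold

#### 2.4.1. Fluctuation in the normal space

The Hessian $H$ of $L$ at $\theta_*$ is positive definite on $N$ (Appendix A.2). This keeps SGD close to $\mathcal M$, so that performance is stable.

**Lemma 2.2** (Confinement). *There are $C_0,\alpha_0>0$ with the following property. Put $\varepsilon=C_0\alpha+\sqrt\eta\,\Lambda$. For every fixed $p$, uniformly in $\alpha\le\alpha_0$, we have $|\rho_k|\le\varepsilon$ for all $k\le\eta^{-p}$ with probability $1-O(\eta^\infty)$.*

At $\theta_*$ and for $\xi=0$, the sample gradient is the vector $\bar g(x)\in N$ with components

$$\bar g_{u_{is}}(x)=\bar g_{w_{is}}(x)=\gamma\sqrt\omega\,\big(e_i-(x_i+s|x_i|)\,x\big). \tag{6}$$

Let $\Sigma$ be the covariance of the full sample gradient at $\theta_*$ under background samples. For $\alpha=O(\eta^{3/4})$, the fluctuation $\rho_k/\sqrt\eta$ approaches the law $\mathcal N(0,\Gamma)$ (Lemma C.1), where

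$$H\Gamma+\Gamma H=\Sigma\quad\text{on }N. \tag{7}$$

The most important fluctuation is the misalignment of partner neurons. Let $d_i(\rho)$ be the part of $(u_{i+}-u_{i-})/\sqrt\omega$ orthogonal to $e_i$, and let $v$ be the variance of one of its coordinates under $\mathcal N(0,\Gamma)$. Then $v>0$, and $v=\sigma^2+O(\gamma)$ as $\gamma\to0$ (Appendix A.2).

#### 2.4.2. Tangential updates

Put $\kappa_i=\chi_{i+}+\chi_{i-}-1$. Insert the weights $\theta_*$ into Eq. 3, leaving the gates and the residual arbitrary. The terms of $M(g)$ without a factor $\kappa_i$ form a symmetric matrix, so

$$\tau(g)=-\frac18\sum_i\kappa_i\,(r_i\,x+x_i\,r)\wedge e_i. \tag{8}$$

On $\mathcal M$, exactly one neuron of each pair is active for almost every input, and the tangential gradient vanishes. Off $\mathcal M$, the kinks of two partners separate and open a wedge of inputs with $\kappa_i=\pm1$.

This wedge has probability of order $\sqrt\eta$. Inside it $x_i\approx0$ but $r_i\approx\sigma\xi_i$, so a sample rotates the frame by an angle of order $\eta\sigma$. This suggests a variance of order $\eta^{5/2}$ per step.

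## 3. Drift Under Gaussian Stimuli

**Theorem 3.1** (Drift rate). *Let $\alpha=0$.*

*(i) If $\sigma>0$, the process $Q_{\lfloor t\eta^{-5/2}\rfloor}$ converges in law to Brownian motion on $SO(n)$ with generator $D\Delta_{SO}$, where*

$$D=\frac{\sigma^2\sqrt v}{64\pi}\;\mathbb E|X|,\qquad X\sim\mathcal N(0,I_{n+1}). \tag{9}$$

*(ii) If $\sigma=0$, the process $Q_{\lfloor t\eta^{-3}\rfloor}$ converges in law to Brownian motion with generator $D_0\Delta_{SO}$, where $D_0>0$ is the Gaussian integral in Eq. 28.*

Convergence is in the Skorokhod topology, and the proofs are in Appendices C and D. In case (i), the mean overlap between the current and the initial code of a unit stimulus is asymptotically $\exp(-(n-1)D\eta^{5/2}k)$. For weak weight decay and large $n$, we have $D\approx\sigma^3\sqrt n/(64\pi)$.

## 4. Drift Under a Frequent Stimulus

For $\alpha>0$, the network can fit $a$ slightly better by bending away from the linear map. The gain is of order $\alpha^2$ and depends on the code $b$. Appendix A.3 shows that it is governed by the potential

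$$V(b)=c_1\|b\|_1^2+c_2\|b\|_1\|b\|_3^3+c_3\|b\|_4^4. \tag{10}$$

With $\vartheta=1-2/\pi$, the coefficients are the positive numbers

$$\begin{gathered}c_1=\mathsf{CA}^2,\qquad c_2=2\mathsf{CAB},\qquad c_3=1-\tfrac2\pi\mathsf B+\mathsf{CB}^2,\\ \mathsf A=\frac{1+2\gamma}{\vartheta+2\gamma},\qquad \mathsf B=\frac1\vartheta-\mathsf A,\qquad \frac1{\mathsf C}=\frac\pi2+\frac1\vartheta+\frac{n-1}{\vartheta+2\gamma}.\end{gathered} \tag{11}$$

The first term of $V$ favors sparse codes and the last favors dense ones. Call a unit vector an *$m$-assembly* if $m$ of its entries equal $\pm m^{-1/2}$. Such a code activates $m$ neurons equally and leaves the others silent.

**Proposition 4.1** (Assemblies). *The minimizers of $V$ on the unit sphere are exactly the $m$-assemblies with $m(m-1)\le c_3/c_1\le m(m+1)$. In particular, $m\asymp\sqrt n$.*

For weak weight decay and large $n$, the optimal size is $m\approx\sqrt{(1-2/\pi)\,n}$.

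The potential moves the frame by order $\eta\alpha^2$ per step. This competes with the variance $\eta^{5/2}$ when $\alpha\asymp\eta^{3/4}$.

**Theorem 4.2** (Critical window). *Let $\sigma>0$ and $\alpha/\eta^{3/4}\to\beta\in[0,\infty)$. Then $Q_{\lfloor t\eta^{-5/2}\rfloor}$ converges in law to the diffusion on $SO(n)$ with generator*

$$\mathcal L\varphi=D\Delta_{SO}\varphi-\frac{\beta^2\gamma^2}{4\omega}\langle\nabla V,\nabla\varphi\rangle,\qquad V=V(Q^Ta). \tag{12}$$

This diffusion is reversible, with stationary density proportional to $\exp(-\beta^2\gamma^2V/(4\omega D))$. For large $\beta$ it therefore forms an optimal assembly, whatever the initial frame.

**Corollary 4.3** (Self-similarity). *For the stationary diffusion in Eq. 12, let $c_a(t)$ be the expected inner product of the codes of $a$ at times $0$ and $t$. Define $c_{a'}(t)$ in the same way for a unit vector $a'\perp a$.*

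*(i) For every $\beta$, $\;e^{-(n-1)Dt}\le c_{a'}(t)\le e^{-(n-2)Dt}$.*

*(ii) For all $\beta,t>0$, $c_a(t)$ is strictly larger than its value $e^{-(n-1)Dt}$ at $\beta=0$.*

*(iii) For every $r_0>0$ there is $c>0$ such that, for large $\beta$, $c_a(t)\ge1-r_0$ for all $t\le e^{c\beta^2}$.*

The last theorem treats frequencies above the window, including fixed $\alpha$.

**Theorem 4.4** (Freezing and remapping). *Let $\sigma\ge0$. For every small $r_0>0$ there is $\alpha_0>0$ such that the following holds for every fixed $p$, uniformly in $Q_0$ and in $\eta^{3/4}\Lambda^2\le\alpha\le\alpha_0$. With probability $1-O(\eta^\infty)$, for all $k\le l\le\eta^{-p}$:*

*(i) No new neuron is recruited for $a$: for every $(i,s)$, if $s\,b_{k,i}\le r_0/4$ then $s\,b_{l,i}\le r_0$.*

*(ii) Assemblies are frozen: for every minimizer $b^\circ$ of $V$, if $|b_k-b^\circ|\le r_0/4$ then $|b_l-b^\circ|\le r_0$.*

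*If moreover $\sigma>0$ and $n\ge3$, there is $p_0$, independent of $p$ and $\alpha$, such that:*

*(iii) The background is remapped: for every unit $a'\perp a$ and $\eta^{-p_0}\le k\le\eta^{-p}$, the law of $Q_k^Ta'$ is within $o(1)$, in the bounded Lipschitz metric, of the law of a uniformly random unit vector orthogonal to $b_k$.*

The proofs are in Appendices A.4, C, E and F. The case $\beta=0$ of Theorem 4.2 shows that, for $\sigma>0$, the threshold in Theorem 4.4 is optimal up to the factor $\Lambda^2$.

## 5. Discussion

In the linear network of Pashakhanloo & Koulakov (2023), the frequent and background stimuli both drift at rates of order $\eta^3$, and both rates grow with $\alpha$. In the rectified network with noisy targets, repetition slows the repeated stimulus in absolute terms and can freeze it while the others keep drifting. This is closer to the observations of Schoonover et al. (2021). The same potential also makes the familiar code sparse. Sparser responses to familiar stimuli have been reported in inferotemporal cortex (Woloszyn & Sheinberg, 2012), and the model predicts that sparsening and stabilization occur together.

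The split into normal fluctuations and tangential updates follows Pashakhanloo & Koulakov (2023). Pashakhanloo (2025) applied it to other linear networks, with the rule that the rate is of order $\eta^2$ if the tangential noise is nonzero on the manifold, and $\eta^3$ otherwise. Here that noise is zero on the manifold, yet the rate is $\eta^{5/2}$.

Limit theorems based on Katzenberger (1991), such as those of Li et al. (2022) and Shalova et al. (2024), assume smooth losses and, at fixed noise strength, reach $\eta^{-2}$ steps. The drift in Theorem 3.1 is invisible on that scale. A variance that is linear in a displacement is familiar from cube root asymptotics (Kim & Pollard, 1990), and rare disagreements between ReLU gates were studied by Zhao et al. (2026) as a limit on plasticity.

Drifting frames of antipodal ReLU pairs were described and simulated by Pashakhanloo & Zavatone-Veth (2026). They also observed that SGD can collapse a wider network with planar inputs onto four directions. If the weight pairs $(u_j,w_j)$ of a wider network are nonnegative multiples of $2n$ pairs, it evolves exactly like our network, so the theorems apply to it. We have not proved that this collapse occurs, and we start on $\mathcal M$ rather than at a random initialization. The exponent $p_0$ is not optimized, and Theorem 4.4(iii) remains open for $\sigma=0$.

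# Appendix

## A. Derivation of the Manifold, the Hessian and the Potential

### A.1. The minimizers (Proof of Proposition 2.1)

Since $\mathbb E[x\,(u\cdot x)_+]=u/2$, we have $\mathbb E[(x-\omega x)\cdot f_\theta(x)]=\gamma\sum_jw_j\cdot u_j$. Hence

$$L(\theta)=\tfrac12\mathbb E|f_\theta(x)-\omega x|^2+\tfrac\gamma2\sum_j|w_j-u_j|^2+\text{const}. \tag{13}$$

Both nonconstant terms vanish at the stated networks, so they vanish at every minimizer. The odd and even parts of $f_\theta(x)=\omega x$ then give $\sum_ju_ju_j^T=2\omega I$ and $\sum_ju_j|u_j\cdot x|\equiv0$.

By the first identity, the nonzero $u_j$ occupy at least $n$ lines. By the second, the kinks cancel, so $\sum u_j|u_j|=0$ on each line. With $2n$ neurons, there are thus exactly $n$ lines, each carrying two opposite vectors. The first identity makes them orthogonal and of length $\sqrt\omega$. Swapping the labels in one pair fixes the determinant. ∎

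### A.2. The Hessian

If $u$ and $u'$ form the angle $\pi-t$, then $\mathbb E[(u\cdot x)_+(u'\cdot x)_+]=|u||u'|(\sin t-t\cos t)/2\pi$ (Cho & Saul, 2009). Near $\mathcal M$ this is smooth, except for partners. For partners it is a smooth function times $\big|u/|u|+u'/|u'|\big|^3$. Therefore $L$ has a Lipschitz Hessian near $\mathcal M$.

Split perturbations of $\theta_*$ into those of the form $(\delta,\delta,\zeta,\zeta)$ and those of the form $(\delta,-\delta,\zeta,-\zeta)$. To first order they change $f_\theta(x)$ by

$$\sqrt\omega\,(\zeta+\delta^T)x\qquad\text{and}\qquad\sqrt\omega\sum_i\big(|x_i|\,\zeta e_i+\operatorname{sgn}(x_i)(\delta e_i\cdot x)\,e_i\big),$$

respectively. We call them odd and even. By Eq. 13, $H$ does not couple the two.

The odd quadratic form is $\omega\|\zeta+\delta^T\|_F^2+2\gamma\|\zeta-\delta\|_F^2$. Its kernel is the tangent space.

For the even form, note that the functions $\operatorname{sgn}(x_i)x_j$, $j\neq i$, are orthonormal for fixed $i$ and orthogonal to all $|x_l|$. The form is therefore a sum $\sum_jq_j$ over rows. Writing $\delta,\zeta\in\mathbb R^n$ for the $j$-th rows and $y=\zeta+\delta_je_j$,

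$$q_j=\omega\Big[\sum_{i\ne j}\delta_i^2+y^T\big(\vartheta I+\tfrac2\pi\mathbf 1\mathbf 1^T\big)y\Big]+2\gamma|\zeta-\delta|^2. \tag{14}$$

This is positive definite, so $H>0$ on $N$.

Since $\Gamma=\int_0^\infty e^{-tH}\Sigma e^{-tH}dt$, a linear functional with positive variance under $\Sigma$ has positive variance under $\Gamma$. By Eq. 6 this applies to the even coordinates $\delta_{21}$ and $\delta_{21}+\zeta_{21}$. In particular $v>0$.

For small $\gamma$, write $H=\omega G_0+\gamma G_1$, where $G_0,G_1\ge0$ do not depend on $\gamma$. Then $H\ge c\gamma$ on $N$ and $\Sigma=\sigma^2\omega G_0+O(\gamma^2)$. The matrix $X=\Gamma-\frac{\sigma^2}2I$ satisfies $HX+XH=O(\gamma)$, so it is bounded. The unit vector $\nu$ along the even coordinate $\delta_{21}$ satisfies $G_0\nu=\nu/2$, which gives $\langle\nu,X\nu\rangle=O(\gamma)$. Thus $v=2\langle\nu,\Gamma\nu\rangle/\omega=\sigma^2+O(\gamma)$.

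### A.3. The potential

We claim that for $|b|=1$,

$$\tfrac12\langle\bar g(b),H^{-1}\bar g(b)\rangle=\text{const}-2\gamma^2V(b). \tag{15}$$

The odd part of $\bar g(b)$ has all blocks equal to $\gamma\sqrt\omega(I-bb^T)$. The odd form is invariant under orthogonal conjugation, so this part contributes a constant.

The even part contributes $2\gamma^2\omega\sum_jb_j^2P_j$, where

$$P_j=\max_{\delta,\zeta\in\mathbb R^n}\Big[2\sum_i|b_i|(\delta_i+\zeta_i)-q_j\Big].$$

For fixed $y$, the maximum is at $\delta_j=\zeta_j$ and $\delta_i=|b_i|+2\gamma y_i$ for $i\ne j$. Maximizing next over $y$ gives

$$\omega P_j=\omega(1-b_j^2)+t^T\big(\operatorname{diag}(\lambda_i)+\tfrac2\pi\mathbf 1\mathbf 1^T\big)^{-1}t.$$

Here $(t_i,\lambda_i)=((1+2\gamma)|b_i|,\ \vartheta+2\gamma)$ for $i\neq j$, and $(t_j,\lambda_j)=(|b_j|,\vartheta)$. The Sherman–Morrison formula and the identity $\omega+(1+2\gamma)\mathsf A-1/\vartheta=1-\frac2\pi\mathsf B$ yield

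$$\omega P_j=\text{const}-\big(1-\tfrac2\pi\mathsf B\big)b_j^2-\mathsf C\big(\mathsf A\|b\|_1+\mathsf B|b_j|\big)^2.$$

Multiplying by $b_j^2$ and summing proves Eq. 15. For $0<\gamma<\frac12$ we have $\mathsf A>1.46$ and $0<\mathsf B<1.29$. Hence $c_1,c_2,c_3>0$ and $cn\le c_3/c_1\le n+2$.

### A.4. Minimizers of the potential (Proof of Proposition 4.1)

By Cauchy–Schwarz, $\|b\|_1\|b\|_3^3\ge1$, with equality on assemblies. It therefore suffices to show that every minimizer $b\ge0$ of $c_1\|b\|_1^2+c_3\|b\|_4^4$ is an assembly.

We use the equal variable argument (Cîrtoaje, 2007). Take three positive entries and fix their sum and their sum of squares. Their sum of fourth powers is then a strictly increasing function of their product. Viewing them as the roots of a cubic shows that the product can be decreased unless the two largest are equal. Hence, up to order, $b$ is proportional to $(1,\dots,1,t,0,\dots,0)$, with $j$ ones and $0\le t<1$.

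If $t>0$, then $\|b\|_1^2\in[j,j+1]$ and

$$j(j+1)(j+t^4)+(j+t)^2(j+t^2)-(2j+1)(j+t^2)^2=jt(1-t)^2\big((j-1)t+2j\big)>0.$$

This says that $(\|b\|_1^2,\|b\|_4^4)$ lies strictly above the segment from $(j,\frac1j)$ to $(j+1,\frac1{j+1})$. A $j$-assembly or a $(j+1)$-assembly would then be better, so $t=0$.

Finally, $c_1m+c_3/m$ is minimal over the positive integers exactly for the stated $m$. These satisfy $m\le n$, because $c_3/c_1\le n+2<n(n+1)$. ∎

## B. Expansion of One Learning Step

We write $\mathbb E_k$ for expectation given the first $k$ steps and $\Delta$ for a one-step increment. We skip any step with $|x|>\Lambda$ or $|\xi|>\Lambda$, so that $|g|\le C\Lambda^2$. Over polynomially many steps, this changes all probabilities and one-step moments by $O(\eta^\infty)$.

Rotating the sample by $Q^T$ turns a step into $\theta'=Q(\theta_*+\rho-\eta g)$, with $g$ evaluated at $\theta_*+\rho$. In this frame, background samples are still independent standard Gaussians, and the frequent stimulus is $b$.

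Signed permutations of the coordinates act on samples and, after relabeling the neurons, on parameters. They fix $\theta_*$, preserve $N,H,\Gamma$ and the background law, and act on skew matrices by conjugation. Below, *equivariant* refers to this group. It fixes no nonzero skew matrix. Thus an equivariant skew-valued function of $\rho$ vanishes at $0$ and has mean zero under every invariant law.

The symbol $O_L(\rho^j)$ denotes a function that vanishes at $0$ and has Lipschitz constant $O(t^{j-1})$ on $\{|\rho|\le t\}$. The symbol $\Pi$ denotes a polynomial in $|x|$ and $|\xi|$.

### B.1. A corrected frame

The conditional mean step of $Q_k$ has a term of order $\eta|\rho|^2$, which is too large for our time scales. We remove it by a change of coordinates. Let $S$ be the symmetric bilinear map from $N$ to skew matrices with

$$16\omega\langle S(\rho,H\rho),A\rangle=\langle H\rho,A\rho\rangle\quad\text{for all skew }A. \tag{16}$$

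In an eigenbasis of $H$, solving this equation amounts to dividing by sums of two positive eigenvalues. So $S$ exists, is unique, and is equivariant. Put

$$R=Q\,e^{S(\rho,\rho)},\qquad Z=\log(R_k^TR_{k+1}).$$

Then $Z=\Psi(\rho,-\eta g)$ for a smooth equivariant map $\Psi$ with $\Psi(\rho,0)=0$. Let $\Psi_j(\rho)$ be its $j$-th Taylor coefficient in the second argument, and let $P_N$ be the projection onto $N$. Since $Q$ is constant along $N$,

$$\Psi_1(\rho)g=(I+O(\rho))\,\tau(g)+2S(\rho,P_Ng)+O(\rho^2)\,g, \tag{17}$$

with smooth error terms.

Define a linear map $K(x)$ from $N$ to skew matrices by

$$8\omega\langle K(x)\rho,A\rangle=\langle\partial_A\bar g(x),\rho\rangle-\langle\bar g(x),A\rho\rangle+16\omega\langle S(\rho,\bar g(x)),A\rangle. \tag{18}$$

Here $\partial_A\bar g(x)=\frac d{dt}\bar g(e^{-tA}x)|_{t=0}$. At $x_i=0$ we differentiate the branch $|x_i|=x_i$, both here and in $\nabla V$.

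**Lemma B.1** (One step). *Let $\varepsilon$ be small, with $\varepsilon\ge\max(\alpha,\sqrt\eta\Lambda,|\rho_k|)$. Then $|\Delta\rho|+|\Delta Q|+|Z|\le C\eta|g|$ and $\mathbb E_k|\Delta Q|\le C\eta\varepsilon$. Moreover, for bounded $A$,*

$$\mathbb E_k\Delta\rho=-\eta\big(H\rho+\alpha\bar g(b)\big)+O(\eta\varepsilon^2), \tag{19}$$

$$\mathbb E_kZ=\mu(\rho)-\eta\alpha K(b)\rho+\sum_{i:\,|b_i|\le C\varepsilon}O(\eta\alpha\varepsilon)\,b\wedge e_i+O(\eta\alpha\varepsilon^2+\eta^3\varepsilon), \tag{20}$$

$$\mathbb E_k\langle Z,A\rangle^2=\eta^2\,\mathcal W(\rho,A)+O\big(\eta^2(\varepsilon^{3/2}+\alpha)\big). \tag{21}$$

*The coefficients in the sum are scalars. The function $\mu=\eta\,O_L(\rho^3)+\eta^2O_L(\rho)$ is equivariant, and*

$$\mathcal W(\rho,A)=\frac{\sigma^2}{64\sqrt{2\pi}}\sum_i\mathbb E_x\big[\,|d_i(\rho)\cdot x|\,(x\cdot Ae_i)^2\big],\qquad x\sim\mathcal N(0,I_n). \tag{22}$$

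*Proof.* **Mean for background samples.** We have $\mathbb Eg=\nabla L=H\rho+O_L(\rho^2)$. Rotation invariance of $L$ gives $\langle\nabla L,A(\theta_*+\rho)\rangle=0$. By Eqs. 5 and 16, $\tau(\nabla L)=-2S(\rho,H\rho)+O_L(\rho^3)$. Eq. 17 then gives $\Psi_1(\rho)\nabla L=O_L(\rho^3)$.

The gates at $\rho$ and $\rho'$ differ only on a cone of Gaussian measure $O(|\rho-\rho'|)$, so all moments of $g$ are Lipschitz in $\rho$. The means of $\Psi_2(\rho)g^{\otimes2}$ and $\Psi_3(\rho)g^{\otimes3}$ are thus Lipschitz and equivariant, hence $O_L(\rho)$. With $\mu=-\eta\Psi_1\nabla L+\eta^2\mathbb E\Psi_2g^{\otimes2}$, the background mean of $Z$ is $\mu+O(\eta^3\varepsilon)$.

**Mean for a fixed input.** The gradient is affine in $\xi$, so its mean given $x$ is its value $G$ at $\xi=0$. Let $\ell^0$ and $G^0$ be the loss and gradient at $\xi=0$ with the gates frozen at $\chi_{i+}=\mathbf 1\{x_i\ge0\}=1-\chi_{i-}$. The polynomial $\ell^0$ satisfies $\ell^0(e^{tA}\theta;x)=\ell^0(\theta;e^{-tA}x)$, and $\ell^0(\theta_*;x)$ depends only on $|x|$. Differentiating at $t=0$ gives

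$$\langle G^0,A(\theta_*+\rho)\rangle=\langle\partial_A\bar g(x),\rho\rangle+O(\varepsilon^2\Pi).$$

Since $G^0=\bar g(x)+O(\varepsilon\Pi)$, Eqs. 5 and 17 give $\Psi_1G^0=K(x)\rho+O(\varepsilon^2\Pi)$.

The true gates of pair $i$ differ from the frozen ones only if $|x_i|\le C\varepsilon|x|$. We pass from $G^0$ to $G$ in two steps.

1. Correct the residual, which changes by $O(\varepsilon|x|)$. By Eq. 8 with $\kappa=0$, this changes $\tau$ by $O(\varepsilon^2\Pi)$.
2. Switch the gates. This adds $\pm((w_{is}\cdot r)x,\ (u_{is}\cdot x)r)$ to the affected neurons. Both scalar factors are $O(\varepsilon|x|)$, and $r=2\gamma x+O(\varepsilon|x|)$.

Therefore $G=\bar g(x)+O(\varepsilon\Pi)$ and

$$\Psi_1(\rho)G=K(x)\rho+\sum_{i:\,|x_i|\le C\varepsilon|x|}O(\varepsilon\Pi)\,x\wedge e_i+O(\varepsilon^2\Pi). \tag{23}$$

Taking $x=b$ proves Eq. 20, since the higher Taylor terms for frequent samples contribute $O(\alpha\eta^2)$. We also obtain $\mathbb E_kg=H\rho+\alpha\bar g(b)+O(\varepsilon^2)$. Together with $\Delta\rho=-\eta(P_N+O(\rho))g+O(\eta^2|g|^2)$, this proves Eq. 19.

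**Variance.** For a background sample, $r=2\gamma x+\sigma\xi+O(\varepsilon|x|)$, and $\kappa_i\neq0$ forces $|x_i|\le C\varepsilon|x|$. By Eq. 8,

$$\tau(g)=-\frac\sigma8\sum_i\kappa_i\xi_i\,x\wedge e_i+O(\varepsilon\Pi),\qquad Z=-\eta\,\tau(g)+O(\eta\varepsilon\Pi).$$

The terms of the sum are uncorrelated, and $x\cdot Ae_i$ does not involve $x_i$. Given the other coordinates $x'$, the event $\kappa_i\ne0$ says that $x_i$ lies in an interval. Its endpoints are $O(\varepsilon|x'|)$ and its length is $|d_i\cdot x|+O(\varepsilon^2|x'|)$. This gives Eq. 22. Cross terms with the error are $O(\eta^2\varepsilon^{3/2})$ by Cauchy–Schwarz, and frequent samples contribute $O(\eta^2\alpha)$.

The same formula gives $\mathbb E_k|\tau(g)|\le C\varepsilon$, and hence $\mathbb E_k|\Delta Q|\le C\eta\varepsilon$. ∎

### B.2. Confinement (Proof of Lemma 2.2)

We use a standard drift bound (Hajek, 1982).

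**Lemma B.2** (Crossings). *Let $X_k$ be adapted, with $|\Delta X|\le s\le(x_1-x_0)/2$. Suppose that $\mathbb E_k\Delta X\le-d$ and $\mathbb E_k(\Delta X)^2\le q$ whenever $X_k\in[x_0,x_1]$. Then $X$ crosses this interval upward within $k$ steps with probability at most $k\,e^{-\lambda(x_1-x_0)/2}$, where $\lambda=\min(d/q,1/s)$.*

*Proof.* Since $e^t\le1+t+t^2$ for $|t|\le1$, the process $e^{\lambda X}$ is a supermartingale during each visit to the interval. A visit from below starts under $x_0+s$. Apply optional stopping and sum over the starting times. ∎

Take $X=|\rho|^2$ and the interval $[\varepsilon^2/2,\varepsilon^2]$, and stop when $X>\varepsilon^2$. Because $|\rho|$ is the distance to $\mathcal M$, we have $X_{k+1}\le|\rho-\eta g|^2$ and $|\Delta X|\le3\varepsilon\eta|g|$. On the interval,

$$\mathbb E_k\Delta X\le-2\eta\langle\rho,H\rho\rangle+C\eta(\alpha\varepsilon+\varepsilon^3+\eta)\le-c\eta\varepsilon^2,$$

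provided $C_0$ is large and then $\alpha_0$ is small. With $q=C\eta^2\varepsilon^2$ and $s=C\eta\varepsilon\Lambda^2$, Lemma B.2 bounds the exit probability by $\eta^{-p}e^{-c\Lambda^2}$. ∎

From now on, $\varepsilon$ is as in Lemma 2.2, and the one-step estimates are applied up to the first time that $|\rho_k|>\varepsilon$. All quantities are polynomially bounded in $1/\eta$, so stopping changes their expectations by $O(\eta^\infty)$.

### B.3. Corrected test functions

The term $\eta\alpha K(b)\rho$ in Eq. 20 is also too large. We remove it with a perturbed test function (Kushner, 1984). For smooth $\varphi$, define $\psi_\varphi(Q)\in N$ by $\langle\psi_\varphi,\rho\rangle=\langle K(b)\rho,\nabla\varphi\rangle$. This function may jump across the walls $b_i=0$. For a bounded Lipschitz substitute $\psi$, put

$$Y_k=\varphi(R_k)-\alpha\langle\psi(Q_k),H^{-1}\rho_k\rangle=\varphi(Q_k)+O(\varepsilon^2).$$

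Let $\operatorname{Lip}\psi$ be the Lipschitz constant of $\psi$ within distance $C\eta\Lambda^2$ of $Q_k$. The increment of the second term is $O(\alpha\eta|g|(1+\varepsilon\operatorname{Lip}\psi))$. By Eq. 19 and $\mathbb E_k|\Delta Q|\le C\eta\varepsilon$, its conditional mean is

$$\eta\alpha\langle\psi,\rho\rangle+\eta\alpha^2\langle\psi,H^{-1}\bar g(b)\rangle+O\big(\eta\alpha\varepsilon^2(1+\operatorname{Lip}\psi)\big).$$

At $\rho=H^{-1}\bar g$, the last two terms of Eq. 18 cancel by Eq. 16. Eq. 15 then gives $\langle\psi_\varphi,H^{-1}\bar g\rangle=-\frac{\gamma^2}{4\omega}\langle\nabla V,\nabla\varphi\rangle$. Adding the Taylor expansion of $\varphi(R_ke^Z)$ and using Eq. 20, we obtain

$$\mathbb E_k\Delta Y=\langle\nabla\varphi,\mu(\rho)\rangle+\tfrac12\mathbb E_k\partial_Z^2\varphi-\frac{\eta\alpha^2\gamma^2}{4\omega}\langle\nabla V,\nabla\varphi\rangle+O\big(\eta^3+\eta\alpha\varepsilon(\varepsilon+\mathcal E_k)\big). \tag{24}$$

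All functions of the frame are evaluated at $Q_k$, and

$$\mathcal E_k=|\psi-\psi_\varphi|+\varepsilon\operatorname{Lip}\psi+\sum_{i:\,|b_i|\le C\varepsilon}|\langle\nabla\varphi,b\wedge e_i\rangle|.$$

## C. The Diffusion Limit (Proof of Theorems 3.1(i) and 4.2)

In this appendix $\alpha=O(\eta^{3/4})$, so $\varepsilon\asymp\sqrt\eta\Lambda$. Put $z_k=\rho_k/\sqrt\eta$ and $J=\lceil\Lambda^2/\eta\rceil$. Write $\langle F\rangle$ for the mean of $F$ under $\mathcal N(0,\Gamma)$.

### C.1. Averaging over the fluctuations

Call $F:N\to\mathbb R$ *admissible* if $|F(0)|\le C$ and $|F(z)-F(z')|\le C(1+|z|+|z'|)^C|z-z'|$. The function may depend on $\eta$, but $C$ may not.

**Lemma C.1** (Averaging). *Let $\sigma\geq 0$, $J\le k\le\eta^{-4}$, and let $|X|\le1$ be determined by the first $k-J$ steps. Uniformly in $k$, $X$ and admissible $F$,*

$$\mathbb E\big[X\,(F(z_k)-\langle F\rangle)\big]=o(1)\,\mathbb E|X|+O(\eta^\infty).$$

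*In particular, all moments of $z_k$ are bounded.*

*Proof.* Condition on the first $k-J$ steps. At each later step $j$, draw a background sample in the moving frame, and discard it if $a$ is shown. Let $g_j^*$ be its gradient at $\theta_*$. These vectors are independent and centered, with covariance $\Sigma$.

Write $\rho_{j+1}=(I-\eta H)\rho_j-\eta g_j^*+\epsilon_j$. Eq. 19 gives $|\mathbb E_j\epsilon_j|\le C\eta(\alpha+\varepsilon^2)$. Outside an event of probability $O(\varepsilon)$, the true gradient uses the same sample and gates as $g_j^*$. Hence $\mathbb E_j|\epsilon_j|^2\le C\eta^2\varepsilon$.

Let $\tilde\rho$ solve the same recursion without $\epsilon_j$, starting from $0$ at time $k-J$. Summing the means and the martingale parts of the $\epsilon_j$ separately gives

$$\|\rho_k-\tilde\rho_k\|_{L^2}\le C(\alpha+\varepsilon^2+\sqrt{\eta\varepsilon})+O(\eta^\infty)\le C\eta^{3/4}\Lambda.$$

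The vector $\tilde\rho_k/\sqrt\eta$ is independent of the conditioning. It has bounded moments by Rosenthal's inequality, and it tends to $\mathcal N(0,\Gamma)$ by Lyapunov's central limit theorem. It therefore converges in the quadratic Wasserstein distance. Since $|z_k|\le C\Lambda$ before stopping, Cauchy–Schwarz completes the proof. ∎

The functions $\mathcal W(z,A)$ and $\eta^{-5/2}\mu(\sqrt\eta z)$ are admissible, where $\mu$ is extended outside a fixed small ball by radial projection. The second has mean zero by equivariance.

By the signed permutation symmetry, $d_i(z)$ is an isotropic Gaussian on $e_i^\perp$. Hence $\langle|d_i\cdot x|\rangle=\sqrt{2v/\pi}\,|x'|$, where $x'$ is the projection of $x$ onto $e_i^\perp$. We also have $\sum_i|Ae_i|^2=2|A|^2$ and $\mathbb E|x'|^3=(n-1)\mathbb E|X|$, with $X$ as in Eq. 9. Therefore

$$\langle\mathcal W(\cdot,A)\rangle=2D|A|^2. \tag{25}$$

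Lemma B.1 and Azuma's inequality, applied to the entries of $R_k$, also give $|Q_k-Q_{k-J}|\le\eta^{2/5}$ with probability $1-O(\eta^\infty)$.

### C.2. Time spent near the walls

Put $h_0=\eta^{1/3}$ and $I_k=\mathbf 1\{\min_i|b_{k,i}|\le h_0\}$. Let $\psi$ be $\psi_\varphi$ multiplied by a cutoff of slope $O(1/h_0)$. The cutoff equals $0$ for $\min_i|b_i|\le h_0/4$ and $1$ for $\min_i|b_i|\ge h_0/2$. Then $\mathcal E_k\le C(\varepsilon+I_k)$, and Eqs. 21, 24 and 25 give

$$\begin{aligned}\eta^{-5/2}\,\mathbb E_k\Delta Y&=\mathcal L\varphi(Q_k)+F(Q_k,z_k)+o(1)+O(\eta^{-1/4}\Lambda)\,I_k,\\ \eta^{-5/2}\,\mathbb E_k(\Delta Y)^2&=\mathcal W(z_k,\nabla\varphi(Q_k))+o(1).\end{aligned} \tag{26}$$

The errors are uniform. The function $F$ is a finite sum of products of a smooth function of $Q$ and a centered admissible function of $z$. Since $|\Delta Y|\le C\eta\Lambda^2$, we also have $\mathbb E_k|\Delta Y|^3\le C\eta^{7/2}\Lambda^3$.

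The coefficient of $I_k$ diverges, so we must show that the walls are rarely visited. Fix $T$ and define

$$\mathcal T(h)=\eta^{5/2}\sum_{k\le T\eta^{-5/2}}\mathbb P\big(\min_i|b_{k,i}|\le h\big).$$

We claim that

$$\mathcal T(h)\le Ch\qquad\text{for }h_0\le h\le\tfrac1{10}. \tag{27}$$

Take $\varphi=b_i$, for which $|\nabla\varphi|^2=1-b_i^2$. Choose a convex function $\Theta$ with $|\Theta'|\le C$, $|\Theta'''|\le C/h^2$, and $\Theta''=1/h$ on $[-3h,3h]$. Expand $\Theta(Y_k)$ over $T\eta^{-5/2}+J$ steps. By Eq. 26 and the moment bounds,

$$\frac1{2h}\sum_k\mathbb E\big[\mathbf 1\{|Y_k|\le3h\}\,\mathbb E_k(\Delta Y)^2\big]\le C+C\eta^{-1/4}\Lambda\,\mathcal T(h_0)+C\eta\Lambda^3h^{-2}.$$

The drift in the first and last $J$ steps contributes $o(1)$, and the last term is $o(1)$.

If $|b_{k-J,i}|\le h$, then $|Y_k|\le3h$ outside an event of probability $O(\eta^\infty)$, because $\eta^{2/5}\ll h_0$. Replace $\nabla\varphi(Q_k)$ by $\nabla\varphi(Q_{k-J})$, and apply Lemma C.1 and Eq. 25. For $k\geq J$, the $k$-th summand is at least

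$$D\,\eta^{5/2}\,\mathbb P(|b_{k-J,i}|\le h)-O(\eta^\infty).$$

Summing over $i$ gives $\mathcal T(h)\le Ch\,(1+\eta^{-1/4}\Lambda\,\mathcal T(h_0))$. Since $h_0\eta^{-1/4}\Lambda\to0$, this proves Eq. 27 first for $h=h_0$ and then for all $h$.

### C.3. Identification of the limit

By Eq. 27, the terms with $I_k$ have total expected size $O(\eta^{1/12}\Lambda)$ on $[0,T]$. The remaining drift of $Y$ and its predictable quadratic variation have time densities bounded in $L^2(\mathbb P\otimes dt)$. Their expected increments over any random time interval of length $t$ are thus $O(\sqrt t)+o(1)$. The criterion of Aldous (1978), applied to the entries of $Q$, gives tightness. The jumps tend to zero, so every limit is continuous.

By Eq. 27, every limit spends zero time on the walls. Hence $\int\mathcal L\varphi\,dt$ is almost surely a continuous functional of the limit path.

Now multiply an increment of $Y$ by a bounded continuous function of the path before that increment, and take expectations. The terms $F(Q_k,z_k)$ contribute $o(1)$: drop the first $J$ of them, replace $Q_k$ by $Q_{k-J}$, and use Lemma C.1. So every limit solves the martingale problem for $\mathcal L$. The drift is bounded and $D>0$, so Girsanov's theorem shows that the solution is unique. ∎

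## D. Exact Targets (Proof of Theorem 3.1(ii))

Let $\sigma=\alpha=0$. The sum in Eq. 23 is nonzero with probability $O(\varepsilon)$. Therefore $Z=-\eta K(x)\rho$ up to an error of $L^2$ norm $O(\eta\varepsilon^{3/2})$, and

$$\mathbb E_k\langle Z,A\rangle^2=\eta^3\big(\mathbb E_x\langle K(x)z_k,A\rangle^2+o(1)\big).$$

Averaged over $z$, this is a quadratic form in $A$ that is invariant under signed permutations. It equals $2D_0|A|^2$, where

$$D_0=\tfrac12\,\mathbb E\langle K(x)z,\,e_1\wedge e_2\rangle^2,\qquad x\sim\mathcal N(0,I_n),\ z\sim\mathcal N(0,\Gamma)\text{ independent}. \tag{28}$$

By Eqs. 6 and 18, the function being squared jumps across $x_1=0$ by a nonzero multiple of $x_2\,\big(x\cdot(\delta+\zeta)e_1\big)$. Here $\delta,\zeta$ are the even coordinates of $z$. Since $\delta_{21}+\zeta_{21}$ has positive variance, $D_0>0$.

It remains to show that the partial sums of $\langle\nabla\varphi(R_k),\mu(\rho_k)\rangle$ over $k\le T\eta^{-3}$ tend uniformly to zero in probability.

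The chain $\rho_k$ is now autonomous. Start a second copy $\hat\rho$ from $0$ at time $k-J$, using the same samples in the moving frame. Its law is invariant under signed permutations, so $\mathbb E\mu(\hat\rho_k)=0$ when it is stopped as in Appendix B.2.

Let $e=\rho-\hat\rho$. Expanding $\Delta\rho$ to second order and using the Lipschitz moments of $g$ gives

$$\mathbb E_j\Delta e=-\eta He+O(\eta\varepsilon|e|+\eta^3).$$

The frozen gradient $G^0$ is Lipschitz in $\rho$, and $\|G-G^0\|_{L^2}\le C\varepsilon^{3/2}$. Hence $\mathbb E_j|\Delta e|^2\le C\eta^2(|e|^2+\varepsilon^3)$, and

$$\mathbb E_j|e_{j+1}|^2\le(1-c\eta)|e_j|^2+C\eta^2\varepsilon^3.$$

Thus $\mathbb E|e_k|^2\le C\eta\varepsilon^3$. Since $\mu$ has Lipschitz constant $C\eta\varepsilon^2$,

$$\mathbb E\big|\mathbb E_{k-J}\,\mu(\rho_k)\big|\le C\eta\varepsilon^2\sqrt{\eta\varepsilon^3}=o(\eta^3).$$

Next, $|\mu|\le C\eta\varepsilon^3$ and $\|R_k-R_{k-J}\|_{L^2}\le C\eta\Lambda^2$. So we may drop the first $J$ terms and replace $R_k$ by $R_{k-J}$, at a total cost $O(\eta^{1/2}\Lambda^5)$. By the last display, we may also subtract from each term its conditional mean at time $k-J$.

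The remaining terms are martingale differences along each residue class modulo $J$. By Doob's inequality, their largest partial sum has $L^2$ norm $O(\sqrt{J\eta^{-3}}\,\eta\varepsilon^3)=o(1)$. The argument of Appendix C.3, now without walls, finishes the proof. ∎

## E. Self-Similarity in the Limit (Proof of Corollary 4.3)

The Dirichlet form of $\mathcal L$ is $D\,\mathbb E|\nabla\varphi|^2$. For any unit stimulus, the squared gradients of the entries of its code sum to $n-1$. By the spectral theorem, its self-similarity is $\int e^{-\lambda t}\,\nu(d\lambda)$ for a probability measure $\nu$ with mean $(n-1)D$. Jensen's inequality gives the lower bounds in (i) and (ii). Equality for $a$ would force $\mathcal Lb=-(n-1)Db$, and hence $\beta\nabla V=0$. This proves (ii).

The upper bound in (i) is trivial for $n=2$. For $n\geq3$, let $\mathcal G\cong SO(n-1)$ be the group of rotations that fix $a$. It acts by left multiplication, preserves the stationary law, and commutes with the semigroup. The entries of $Q^Ta'$ lie in the eigenspace of its Laplacian with eigenvalue $-(n-2)$. Keeping only the derivatives along $\mathcal G$ shows that the Dirichlet form is at least $(n-2)D\|\varphi\|^2$ on this invariant subspace. This proves (i).

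For (iii), let $\Phi$ be a smooth vector function of $b$ that equals $b^\circ$ near each of the finitely many minimizers $b^\circ$. As $\beta\to\infty$, we have $\mathbb E|\Phi-b|^2\to0$ and $\mathbb E|\nabla\Phi|^2\le Ce^{-2c\beta^2}$. The inequality $\mathbb E|\Phi_t-\Phi_0|^2\le2tD\,\mathbb E|\nabla\Phi|^2$ gives the claim. ∎

## F. Freezing and Remapping (Proof of Theorem 4.4)

### F.1. Freezing

Let $\varphi=F(b)$, and let $\nabla F$ be the spherical gradient. Then $\nabla\varphi=b\wedge\nabla F$. This rotation moves $b$ in the direction $\nabla F$, and $\langle\nabla\varphi,b\wedge e_l\rangle=(\nabla F)_l$.

Suppose that, for every $l$, the entry $(\nabla F)_l$ is $b_l$ times a smooth function. Then the derivative of $|b_l|$ along $\nabla F$ is Lipschitz, and so is $\psi_\varphi$. We take $\psi=\psi_\varphi$ and get $\mathcal E_k=O(\varepsilon)$. In the stated range of $\alpha$ we have $\varepsilon^3\le C\alpha^2(\alpha+1/\Lambda)$. Eq. 24 becomes

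$$\mathbb E_k\Delta Y=-\eta\alpha^2\Big(\frac{\gamma^2}{4\omega}\nabla V\cdot\nabla F+O(\alpha+1/\Lambda)\Big).$$

Moreover, $\mathbb E_k(\Delta Y)^2\le C\eta^2\varepsilon$ and $|\Delta Y|\le C\eta\Lambda^2$.

Suppose also that $\nabla V\cdot\nabla F\ge cF$ wherever $F$ is small. For small $r_0$ and then small $\alpha_0$, the drift is at most $-c'\eta\alpha^2$ when $Y\in[r_0^2/8,r_0^2/4]$. Since $\alpha^2/(\eta\varepsilon)\ge c\Lambda^3$, Lemma B.2 shows that $F$ passes from below $r_0^2/32$ to above $r_0^2/2$ with probability $O(\eta^\infty)$. It remains to choose $F$.

**Part (i).** Take $F=b_i^2/2$. Its gradient $b_i(e_i-b_ib)$ has the required form, and Eq. 10 gives $\nabla V\cdot\nabla F\ge2c_1|b_i|-Cb_i^2$. The steps are $o(1)$, so $s\,b_i$ cannot pass from below $r_0/4$ to above $r_0$ without such a passage of $F$.

**Part (ii).** Let $b^\circ$ be an optimal $m$-assembly. Take $F=\frac12|b-b^\circ|^2=1-b\cdot b^\circ$ near $b^\circ$, flattened to a constant outside a small cap. On the cap, $b_l$ is bounded away from zero for $l$ in the support of $b^\circ$. For the other $l$, $(\nabla F)_l$ is a smooth multiple of $b_l$. So $\nabla F$ has the required form.

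By symmetry, assume that $b$ and $b^\circ$ are nonnegative, so that $V$ is a polynomial. Write $b=\sqrt{1-|y|^2}\,b^\circ+y$ with $y\perp b^\circ$. Split $y=y'+y''$ into its parts on and off the support. Expanding Eq. 10 gives

$$V(b)-V(b^\circ)=\Big(2c_1\sqrt m+\frac{c_2}{\sqrt m}\Big)\|y''\|_1+\Big(\frac{4c_3}m+c_2-c_1m\Big)|y'|^2+O\big(|y''||y|+|y|^3\big).$$

If $m=1$, then $y'=0$. If $m\ge2$, then $c_1m^2\le2c_1m(m-1)\le2c_3$, so the second coefficient is positive.

In these coordinates, $\nabla F$ is the radial field $\sqrt{1-|y|^2}\,y$. Differentiating the Taylor expansion along it gives $\nabla V\cdot\nabla F\ge c(|y''|+|y'|^2)\ge c'F$. ∎

### F.2. Remapping

We first show that a bounded number of background samples can move the weights in every direction. We then use the exact symmetry under the group $\mathcal G$ of rotations that fix $a$. In this section we use the original weights $(u_j,w_j)$ and skip no steps.

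Regard the input and the residual $(x,r)$ as controls in Eq. 3. Put $\lambda=1-\eta\gamma$, so that a step with $r=0$ multiplies $\theta$ by $\lambda$. Let $\mathcal U$ be a small closed tube around $\mathcal M$, and put $T=1+2n+4n^2$.

**Claim.** *For every $\eta\in(0,1)$ and $\theta\in\mathcal U$ there are $T$ controls of norm less than one, along which no $u_j\cdot x$ vanishes, and at which the map from controls to final weights is a submersion.*

*Proof.* In $\mathcal U$, only partners can have parallel input weights. A generic $x$ activates exactly one of two antipodal partners, and a small generic $r$ moves it off their common line. So after one step the $u_j$ are pairwise nonparallel, and all $w_j$ are nonzero.

Next consider $B_j=|u_j|^2-|w_j|^2$, which gradient flow without weight decay conserves (Du et al., 2018). By Eq. 3, one step gives exactly

$$B_j'=\lambda^2B_j+\eta^2\phi_j(x,r),\qquad \phi_j=\chi_j\big[(w_j\cdot r)^2|x|^2-(u_j\cdot x)^2|r|^2\big].$$

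Only $\phi_j$ jumps across a generic point of $u_j^\perp$, so the $\phi_j$ are linearly independent. Choose $2n$ pairs $(x_t,\hat r_t)$ for which the matrix $\phi_j(x_t,\hat r_t)$ is invertible, and apply the controls $(x_t,s_t\hat r_t)$. For small $s$, the resulting $B_j$ is a polynomial of the form

$$\text{const}+\eta^2\lambda^{4n-2}\sum_ts_t^2\,\phi_j(x_t,\hat r_t)+O(|s|^3).$$

Its Jacobian in $s$ is invertible when all $s_t$ equal the same small positive number. The $u_j$ remain nonparallel.

Finally, take $4n^2$ steps with $r=0$. The derivatives in their residuals are nonzero multiples of the vectors $\nabla_\theta(r\cdot f_\theta(x))$. A perturbation is orthogonal to all such vectors exactly when $\sum_j\chi_j(\delta w_j\,u_j^T+w_j\,\delta u_j^T)=0$ on every region of constant gates. Comparing adjacent regions shows that each summand vanishes. So $(\delta u_j,\delta w_j)$ is a multiple of $(u_j,-w_j)=\frac12\nabla B_j$.

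With suitable inputs, these last derivatives therefore span the kernel of $dB$. Together with the derivatives in $s$, they span the parameter space. ∎

We now make the claim quantitative. Let $h(\eta)$ be the supremum of the numbers $h\le1$ with the following property: for every $\theta\in\mathcal U$, the controls can be chosen so that all $|u_j\cdot x|$ and the least singular value of the derivative are at least $h$. By the claim and compactness, $h(\eta)>0$.

The function $h$ is semialgebraic by the Tarski–Seidenberg theorem. A positive semialgebraic function is bounded below by a power of $\eta$ near zero (Bochnak et al., 1998, Chapter 2). So $h(\eta)\ge\eta^C$.

On a ball of radius $c\,h(\eta)$ around the chosen controls, the final weights are a polynomial in the controls with bounded derivatives. Since $\sigma>0$, background samples give the controls a density that is bounded below on bounded sets. By the quantitative inverse function theorem, and after increasing $C$, the $T$-step law from any $\theta\in\mathcal U$ dominates $\eta^C$ times the uniform law on some ball of radius $\eta^C$.

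Increase $C$ once more, and let $\theta'$ be uniform on the concentric ball of half the radius. Independently, let $\Xi=\exp(\eta^CA)$, with $A$ uniform in the unit ball of the Lie algebra of $\mathcal G$. Rotations are isometries, so the $T$-step law dominates $\eta^C$ times the law of $\Xi\theta'$.

SGD commutes in law with $\mathcal G$. Splitting the kernel as in Nummelin (1978), we can therefore write $\theta_k=O_k\tilde\theta_k$ in law, with $O_k\in\mathcal G$. In each block of $T$ steps that starts in $\mathcal U$, with probability $\eta^C$ the process $\tilde\theta$ moves to $\theta'$ and $O$ is multiplied on the right by a fresh copy of $\Xi$. Otherwise $\tilde\theta$ follows the residual kernel and $O$ is unchanged. The copies of $\Xi$ are independent of the coin tosses and of the process $\tilde\theta$.

Let $p_0=3C+2$ and $\eta^{-p_0}\le k\le\eta^{-p}$. By Lemma 2.2, with probability tending to one, $O_k$ has at least $\eta^{-2C-1}$ factors.

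The law of $\Xi$ is invariant under conjugation and inversion, and $\mathcal G$ is connected. In each nontrivial irreducible representation, the mean of $\Xi$ is thus a scalar $1-c\eta^{2C}(1+o(1))$, where $c>0$ depends on the representation. By the Peter–Weyl theorem, $O_k$ tends in law to Haar measure on $\mathcal G$ and is asymptotically independent of $\tilde\theta_k$.

Finally, $Q_k^Ta=\tilde Q_k^Ta$ and $Q_k^Ta'=\tilde Q_k^TO_k^Ta'$. For $n\ge3$, the vector $O_k^Ta'$ becomes uniform on the unit sphere of $a^\perp$. This proves (iii). ∎
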